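# Irrelevant Covariates Shift the Quantile Level of the Spike-and-Slab Empirical Likelihood Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood used for Bayesian variable selection in quantile regression keeps one estimating equation for every candidate covariate, selected or not. For $p$ irrelevant Gaussian covariates and priors that are not too thin, we find the quantile level on which the posterior, restricted to sparse models, concentrates. It is the nominal level $\tau$ if $p=o(n\tau)$. If $p$ is of order $n\tau$, and $\tau$ and $p/n$ have limits below $1/2$, it lies strictly closer to the median and is described by a variational formula free of the error distribution. If $1\le n\tau=o(p)$ and $p=o(n/\log^2 n)$, it is $2p/n$, whichever level was requested. When $n\tau/p$ has a finite limit above 2, no prior can both select the true model and recover the level under two suitably chosen error distributions. For homogeneous errors, pooling the extreme level with the median removes the barrier, provided $p=o(\sqrt n)$, $n\tau$ dominates the model complexity, and the prior is suitably spread.

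**Keywords:** extreme quantile, lower bound, model selection, posterior consistency, statistical dimension.

## 1 Introduction

Quantile regression (Koenker, 2005) is especially useful when the interest lies in a tail of the response. Given observations $(y_i,x_i)$, $i=1,\dots,n$, the empirical likelihood (EL; Owen, 2001) of the $\tau$th regression quantile is

$$L(\beta)=\sup\Big\{\prod_i\pi_i:\ \sum_i\pi_i\,\phi_\tau(y_i-x_i^T\beta)\,x_i=0,\ \sum_i\pi_i=1,\ \pi_i\ge0\Big\},\tag{1}$$

where $\phi_\tau(r)=\tau-I(r<0)$. Lazar (2003) proposed the EL as a working likelihood for Bayesian inference, and Yang and He (2012) developed this for quantile regression. Xi, Li and Hu (2016) combined (1) with a spike-and-slab prior and stated selection consistency and an oracle property for fixed dimension and fixed $\tau$. For extreme quantiles they proposed a second EL that pools several levels, and they supported its advantage by a variance argument and by simulation.

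In this paper, we ask how far their theory extends when there are many candidate covariates and $\tau$ may be small. The spike removes a coefficient from the model, but it does not remove the corresponding equation from (1). We show that these leftover equations change the quantile that is estimated.

Most work on the EL in growing dimension gives sufficient conditions for the classical limits. This includes the calibration of the EL ratio (Hjort et al., 2009; Chen et al., 2009; and recently arXiv:2612.22418) and the oracle property of penalized EL (Leng and Tang, 2012). Li and Jiang (2016) give related results for Bayesian GMM. Chang et al. (2018, 2024) accommodate many equations by penalizing the Lagrange multiplier, which changes the likelihood. The bias expansion of Newey and Smith (2004) suggests that the EL tolerates additional equations well. The known obstruction is that the EL vanishes at the true parameter once the number of equations exceeds about $n/2$ (Tsao, 2004). The failure found here begins at dimension of order $n\tau$, where the EL at the true parameter is still positive.

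The closest phenomenon that we know of is due to Bai et al. (2021). They showed that ordinary quantile regression with proportionally many fitted coefficients has coverage shifted toward the median, mainly because of the estimation error in those coefficients. Our shift occurs even if every irrelevant coefficient is set exactly to zero.

The proofs rest on the conic geometry of Gordon (1988) and Amelunxen et al. (2014). The constant 2 in the barrier $2p/n$ is that of Wendel (1962) and Cover (1965), and our feasibility constraint is related to the separability threshold of Candès and Sur (2020). To our knowledge, the formula for the level, the barrier, and the lower bound over all priors are new.

Section 2 treats the single-quantile posterior and Section 3 the pooled posterior. Section 4 discusses the limits of the results. All proofs except that of Lemma 1 are in the Appendix.

## 2 The single-quantile posterior with many irrelevant covariates

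### 2.1 The model

Write $x=(w^T,z^T)^T$ with $w=(1,v^T)^T$. The vector $v\in\mathbb R^q$ has fixed dimension $q\ge0$, and $z\in\mathbb R^p$ holds the irrelevant covariates. Split $\beta=(b,c)$ accordingly. Both $p$ and $\tau\le1/2$ may depend on $n$; upper quantiles follow by changing signs. The *level* of a coefficient vector is
$$U(\beta)=P(y<x^T\beta).$$
Let $\mathcal S$ be the set of $\beta$ for which $c$ has at most $s$ nonzero entries. For a prior $\Pi$, let $\Pi_{\mathcal S}$ be $\Pi$ conditioned on $\mathcal S$. Posteriors are formed with (1).

**(Assumption 1)** The pairs $(y_i,v_i)$ are i.i.d. from a fixed law. The vector $v$ is bounded and $E(ww^T)$ is positive definite. The conditional density of $y$ given $v$ is positive and uniformly bounded. For every $u\in(0,1)$, the conditional $u$th quantile is $w^Tb(u)$.

**(Assumption 2)** The $z_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ nonsingular, independent of the $(y_i,v_i)$, and $p/n\to\gamma\in[0,1/2)$.

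**(Assumption 3)** $1\le s\le p$ and $s\log(en/s)=o(p)$.

**(Assumption 4)** For every $\epsilon>0$, uniformly in $u\in[\epsilon p/n,1/2]$,
$$\Pi_{\mathcal S}\{c=0,\ |b-b(u)|\le n^{-2}\}\ge e^{-o(p)}.$$

Put $\beta(u)=(b(u),0)$ and $\|\beta\|^2=|b|^2+c^T\Sigma c$. Gaussian covariates are used in the simulations of Xi et al. (2016), although their theory assumes bounded ones. Assumption 3 implies $p/\log n\to\infty$.

Their prior includes each coefficient independently with probability $1/2$, and its slab is marginally multivariate $t$. There are $e^{o(p)}$ supports in $\mathcal S$, so this prior satisfies Assumption 4 whenever $|b(u)|$ is at most polynomial in $n$ over the stated range. This is automatic if $\gamma>0$. It also holds for homogeneous errors with a finite moment of some positive order.

Our starting point is an exact decomposition. Let
$$\ell(\beta)=-\log\{n^nL(\beta)\}\ge0,\qquad A(\beta)=\{i:y_i<x_i^T\beta\},\qquad k(\beta)=|A(\beta)|.$$
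Write $\langle\cdot\rangle_A$ for the average over $i\in A$. Define the two-sample EL statistic
$$T(A)=\inf\Big\{-\sum_i\log a_i:\ a_i>0,\ \langle a\rangle_A=\langle a\rangle_{A^c}=1,\ \langle ax\rangle_A=\langle ax\rangle_{A^c}\Big\}\ge0,$$
with $T(A)=\infty$ if $A$ or $A^c$ is empty or the constraints cannot be met.

**Lemma 1.** *With $K(u,\tau)=u\log\frac u\tau+(1-u)\log\frac{1-u}{1-\tau}$,*
$$\ell(\beta)=nK\{k(\beta)/n,\tau\}+T\{A(\beta)\}.$$

*Proof.* The intercept equation in (1) says that $\sum_{i\in A}\pi_i=\tau$. Substitute $\pi_i=\tau a_i/k$ on $A$ and $\pi_i=(1-\tau)a_i/(n-k)$ on $A^c$. □

The nominal level enters only through the first term. The second term measures how hard it is to balance all the covariates between the two sides of the fitted hyperplane. We will see that this is easier when the two sides have more nearly equal sizes.

### 2.2 The asymptotic level

For $0\le\kappa\le1/\gamma$, put $\bar\kappa=1/\gamma-\kappa$. Let $g\sim N(0,1)$, and let $a,\bar a$ range over positive square-integrable functions of $g$ with mean one. Put $H(a)=-E\log a$ and
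$$\Psi(\kappa)=\inf\big\{\kappa H(a)+\bar\kappa H(\bar a):\ E\{g(a+\bar a)\}>N\big\},\qquad N^2=\frac{Ea^2}{\kappa}+\frac{E\bar a^2}{\bar\kappa}.\tag{2}$$
When $\gamma=0$, $\kappa$ ranges over $[0,\infty)$, $\bar\kappa=\infty$, $\bar a\equiv1$, and the terms containing $\bar\kappa$ are omitted. An empty infimum is $\infty$.

For $t>0$ with $\gamma t\le1/2$, put $\bar t=1/\gamma-t$ and
$$\mathcal I_t(\kappa)=\kappa\log\frac\kappa t+\bar\kappa\log\frac{\bar\kappa}{\bar t},\qquad J=\mathcal I_t+\Psi,\qquad\mathcal K=\operatorname{argmin}J.$$
When $\gamma=0$, the second term of $\mathcal I_t$ is replaced by $t-\kappa$. The set $\mathcal K$ depends only on $(t,\gamma)$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $\tau\to\tau_\infty\in[0,1/2)$ and $n\tau/p\to t\in[0,\infty]$. For every $\epsilon>0$, the following statements hold in probability.*

*(a) If $0<t<\infty$, then*
$$\Pi_{\mathcal S}\{\operatorname{dist}(nU(\beta)/p,\mathcal K)>\epsilon\mid\text{data}\}\to0.$$
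*The set $\mathcal K$ is a nonempty compact subset of $(t,1/(2\gamma))$, and also of $(2,\infty)$ if $\gamma=0$. For each $\gamma$, it is a single point for all but countably many $t$.*

*(b) If $t=0$, $n\tau\ge1$ and $p\log^2n=o(n)$, then*
$$\Pi_{\mathcal S}\{|nU(\beta)/p-2|>\epsilon\mid\text{data}\}\to0.$$

*(c) If $t=\infty$, then*
$$\Pi_{\mathcal S}\{|U(\beta)/\tau-1|>\epsilon\mid\text{data}\}\to0.$$

In these regimes, the level is therefore recovered exactly when $p=o(n\tau)$. In case (b), the posterior leaves two observations below the fitted quantile for each irrelevant covariate, and $\tau$ has no first-order effect. The reason is that about $2p$ Gaussian points are needed to surround the origin in $\mathbb R^p$. With fewer points, the covariates can be balanced only by reweighting the large group, which is far more costly.

Since $\Pi(B\cap\mathcal S\mid\text{data})\le\Pi_{\mathcal S}(B\mid\text{data})$, the unrestricted posterior cannot be both sparse and on target.

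**Corollary 1.** *In cases (a) and (b), there is $\epsilon>0$ such that $\Pi\{\beta\in\mathcal S,\ U(\beta)\le(1+\epsilon)\tau\mid\text{data}\}\to0$ in probability.*

In case (a), the conditioning on $\mathcal S$ can be dropped if $p^{-1}\log\Pi(\mathcal S^c)\to-\infty$. Indeed, $e^{-\ell}\le1$, and the proof bounds $\int e^{-\ell}d\Pi_{\mathcal S}$ below by $e^{-O(p)}$. When $\gamma>0$, this applies to priors that include each irrelevant covariate independently with probability $1/p$; take $s=\lceil p/\sqrt{\log p}\rceil$.

For fixed $\tau$, the whole coefficient vector moves to a different regression quantile.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, $\gamma>0$, and $\tau\in(0,1/2]$ is fixed. Let $t=\tau/\gamma$. For every $\epsilon>0$,*
$$\Pi_{\mathcal S}\Big\{\min_{u\in\gamma\mathcal K}\|\beta-\beta(u)\|>\epsilon\ \Big|\ \text{data}\Big\}\to0$$
*in probability. Here $\gamma\mathcal K\subset(\tau,1/2)$ if $\tau<1/2$, and $\gamma\mathcal K=\{1/2\}$ if $\tau=1/2$.*

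For example, let $\tau<1/2$, let $v$ be uniform on $(0,1)$, and let $y=(1+v)e$, where $e$ is an independent normal error with $\tau$th quantile zero. The coefficient of $v$ is zero at level $\tau$ and positive at every higher level. The sparse posterior therefore selects $v$ with probability tending to one. Under the prior of Xi et al. (2016), the posterior probability of the true model tends to zero.

### 2.3 A lower bound for all priors

One might try to cancel the shift with a prior that leans toward the tail. The next result rules this out, with no sparsity or thickness condition on the prior.

**Theorem 3.** *Let $q=0$, and suppose that Assumption 2 holds, $p/\log n\to\infty$, $\tau\to\tau_\infty<1/2$, and $n\tau/p\to t\in(0,\infty)$. Suppose also that $\Psi(t)<\infty$, which holds whenever $t>2$. Let $F_1$ be a distribution with a positive bounded density.*

*Then there is a distribution $F_2$, with $dF_2/dF_1$ bounded away from zero and infinity, such that no sequence of priors satisfies*
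$$\Pi\{c=0,\ |U(\beta)/\tau-1|\le\epsilon\mid\text{data}\}\to1\quad\text{in probability, for every }\epsilon>0,$$
*under both $y\sim F_1$ and $y\sim F_2$. If $\gamma>0$, the same conclusion holds with the event $\{\|\beta-\beta(\tau)\|\le\epsilon\}$.*

The last statement also covers continuous shrinkage priors. The failure belongs to the likelihood, since the sample quantile recovers the level in this model.

## 3 The weighted multiple-quantile posterior

We now consider the pooled EL of Xi et al. (2016), with levels $\tau$ and $1/2$ and fixed weights $\omega_1,\omega_2>0$. Let $\tilde x=(v,z)$, $\zeta=(\mu_1,\mu_2,\tilde\beta)$ and $e_i=y_i-\tilde x_i^T\tilde\beta$. This EL maximizes $\prod\pi_i$ over probability vectors satisfying
$$\sum_i\pi_i\phi_\tau(e_i-\mu_1)=\sum_i\pi_i\phi_{1/2}(e_i-\mu_2)=0,\qquad\sum_i\pi_i\psi_i\tilde x_i=0,\tag{3}$$
where $\psi_i=\omega_1\phi_\tau(e_i-\mu_1)+\omega_2\phi_{1/2}(e_i-\mu_2)$. Its extreme level is $U_1(\zeta)=P(y<\mu_1+\tilde x^T\tilde\beta)$.

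**Theorem 4.** *Suppose that Assumptions 1–2 hold, $y$ is a linear function of $v$ plus an independent error, and $v$ has a density or $q=0$. Let $p^2=o(n)$, $n\tau=O(p)$, $s\ge1$ and $s\log n=o(n\tau)$. Suppose that the prior allows at most $s$ irrelevant covariates and satisfies the following conditions.*

*(i) It gives mass $e^{-O(p)}$ to the parameters that use no irrelevant covariate and lie within $n^{-2}$ of the truth.*

*(ii) For every $\eta>0$, its conditional probability of $\{|U_1/\tau-1|\le\eta\}$ given $(\mu_2,\tilde\beta)$ is at least $e^{-o(n\tau)}$, uniformly in $(\mu_2,\tilde\beta)$.*

*Then the posterior based on (3) satisfies $\Pi\{|U_1(\zeta)/\tau-1|>\epsilon\mid\text{data}\}\to0$ in probability, for every $\epsilon>0$.*

Suppose that the error has a finite moment of some positive order. Then (i) and (ii) hold if $\mu_1$ is an independent Cauchy variable and the other parameters have a spike-and-slab prior as above, conditioned on sparsity and on norm at most $n$. Indeed, the set of $\mu_1$ in (ii) is an interval of length at least a constant times $\eta\tau$, at polynomial distance from zero.

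For a concrete comparison, take $p\sim n^{2/5}$, $\tau=n^{-9/10}$ and $s$ fixed. The sparse single-quantile posterior estimates the quantile at level $2n^{-3/5}$, while the pooled posterior estimates the one at level $n^{-9/10}$. Here pooling decides consistency, and not only variance. In (3), the covariates are balanced by the two large groups on either side of the median, so the tail group is free to have its proper size.

## 4 Conclusion and discussion

For the single-quantile EL, the number of irrelevant covariates must be compared with the number of tail observations $n\tau$. Setting their coefficients to zero does not change this requirement, and in the range of Theorem 3 no choice of prior does. One has to change the estimating equations, and pooling is one way to do so.

The results have several limits. They use Gaussian irrelevant covariates. Theorem 1 describes the posterior on sparse models, and for the prior of Xi et al. (2016) it does not say how much mass lies on larger ones. The case $t=0$ is treated only under the conditions of Theorem 1(b). We have not excluded ties in $\mathcal K$ at countably many $t$, and we do not claim that $p^2=o(n)$ is necessary in Theorem 4.

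## Appendix

### Two standard tools

The letters $C$ and $c_0$ denote positive constants that may change from line to line.

**Fact A** (Amelunxen et al., 2014, Proposition 2.4 and Theorem 7.1). Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone and $\mathbf g\sim N(0,I_n)$. Put
$$W(\mathcal C)=\sup\{\mathbf g^Th:h\in\mathcal C,\ |h|\le1\},\qquad\delta(\mathcal C)=EW(\mathcal C)^2.$$
Let $Z$ be an $n\times d$ standard Gaussian matrix with $d<n$. Put $\lambda=|d-\delta(\mathcal C)|$ and
$$\alpha=4\exp[-\lambda^2/\{8(\delta(\mathcal C)+\lambda)\}].$$
The probability that $Z^Th=0$ for some nonzero $h\in\mathcal C$ is at most $\alpha$ if $d\ge\delta(\mathcal C)$, and at least $1-\alpha$ if $d\le\delta(\mathcal C)$.

In particular, $\alpha\le e^{-c_0p}$ for large $p$ if $d/p\to1$ and $\delta(\mathcal C)/p$ stays away from 1. Also, $\operatorname{Var}W(\mathcal C)\le1$, because $W(\mathcal C)$ is 1-Lipschitz in $\mathbf g$.

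**Fact B** (Vapnik–Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). For a class of events with shatter coefficient $\mathcal N$,
$$\sup|\sqrt{P_n}-\sqrt P|=O_P\big[\{(1+\log\mathcal N(2n))/n\}^{1/2}\big].$$

By Sauer's lemma, the events $\{y<x^T\beta\}$, $\beta\in\mathcal S$, have $\log\mathcal N(2n)=O\{s\log(en/s)\}$. Under Assumption 3 it follows that
$$\sup_{\beta\in\mathcal S}\big|\sqrt{k(\beta)/p}-\sqrt{nU(\beta)/p}\big|\to0\quad\text{in probability}.\tag{4}$$

### The variational problem

**Lemma 2.** *(a) The function $\Psi$ is lower semicontinuous, and it is unchanged if $>$ is replaced by $\ge$ in (2). If $\Psi(\kappa)<\infty$, the latter problem has a unique minimizer. The minimizer is Lipschitz in $g$ and meets the constraint with equality.*

*(b) If $\gamma=0$, then $\Psi(\kappa)<\infty$ exactly when $\kappa>2$. If $\gamma>0$, then $\Psi(\kappa)<\infty$ when $1/\kappa+1/\bar\kappa<2$. In both cases, $\Psi(\kappa)\le9$ when $18\le\kappa\le\bar\kappa$.*

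*(c) If $\Psi(\kappa)<\infty$ and $\kappa\le\bar\kappa$, there is a number $D$ such that*
$$\Psi(\kappa+\epsilon)\le\Psi(\kappa)-D\epsilon+o(|\epsilon|)$$
*as $\epsilon\to0$ from either side. Moreover, $D>0$ if $\kappa<\bar\kappa$, and $D=0$ if $\kappa=\bar\kappa$.*

*Proof.* Write $\Gamma=E\{g(a+\bar a)\}-N$, a concave function of $(a,\bar a)$.

(a) We perturb $a$ to $a(1+\theta f)$, where $f$ is bounded and $E(af)=0$. The derivative of $\Gamma$ at $\theta=0$ is $E[\{g-a/(\kappa N)\}af]$. Since $a>0$ and $g$ is unbounded below, $g-a/(\kappa N)$ is not constant. Hence some $f_0$ gives derivative 1. This perturbation turns $\Gamma\ge0$ into $\Gamma>0$ at arbitrarily small cost, so the two problems have the same value.

For any $B>0$, the Cauchy–Schwarz inequality gives
$$E\{g(a+\bar a)\}\le2B+\{(\kappa+\bar\kappa)E(g-B)_+^2\}^{1/2}N,\tag{5}$$
with $\bar\kappa$ omitted if $\gamma=0$. Taking $B$ large shows that $N$ is bounded on feasible pairs, locally uniformly in $\kappa$. Feasible pairs are thus bounded in $L^2$, and $\kappa,\bar\kappa$ stay away from zero.

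The functional $H(a)=E(a-1-\log a)$ is strictly convex. It is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous, as is $N$. Weak compactness now gives a unique minimizer and the lower semicontinuity of $\Psi$.

At the minimizer, consider all perturbations of the above form in $a$ and $\bar a$. The derivative of the cost must equal $\lambda$ times the derivative of $\Gamma$ for some $\lambda\ge0$. If $\lambda=0$ or $\Gamma>0$, then $a=\bar a=1$, which is infeasible. Hence $\lambda>0$, $\Gamma=0$, and
$$\kappa/a=\nu-\lambda g+\lambda a/(\kappa N)\tag{6}$$
for a constant $\nu$. The same holds for $\bar a$, with $\bar\kappa$ and a constant $\bar\nu$, when $\gamma>0$.

Put $\sigma=\sqrt{\lambda N}/2$. For $m\in\mathbb R$, define
$$\alpha_m=\sqrt{1+(m-\sigma g)^2}-(m-\sigma g),\qquad M(m)=E\alpha_m,$$
so that $1/\alpha_m-\alpha_m=2(m-\sigma g)$. Solving (6) gives
$$a=\alpha_m/M(m),\qquad\kappa M(m)=\sqrt{\lambda/N},\qquad\nu=2m\kappa M(m)\tag{7}$$
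for some $m$. When $\gamma>0$, the same formulas give $\bar a$, with the same $\sigma$ and some $\bar m$. These functions are Lipschitz in $g$.

(b) For positive $a$, the ratio $E(ga)/(Ea^2)^{1/2}$ is at most $(Eg_+^2)^{1/2}=2^{-1/2}$. It approaches this value for $a\propto g_++\epsilon$ as $\epsilon\downarrow0$. Using this function for $a$, and also for $\bar a$ if $\gamma>0$, proves the first two claims. For the third, take $a=1+3\kappa^{-1/2}\operatorname{sign}(g)$ and $\bar a=1$. This pair is feasible and costs $-(\kappa/2)\log(1-9/\kappa)\le9$.

(c) Replace $\kappa$ by $\kappa+\epsilon$, and $a$ by $a(1+\theta f_0)$ with $\theta=\epsilon\,\partial_\kappa N+\eta|\epsilon|$, where $\eta>0$. Here $\partial_\kappa$ accounts for $\bar\kappa=1/\gamma-\kappa$. For small $\epsilon$ the new pair is feasible, and its cost has changed by
$$\epsilon\{H(a)-H(\bar a)+\lambda\,\partial_\kappa N\}+\lambda\eta|\epsilon|+O(\epsilon^2).$$
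By (7), the expression in braces is $\Lambda(m)-\Lambda(\bar m)$, where
$$\Lambda(m)=\log M(m)-E\log\alpha_m-\tfrac12E\alpha_m^2,$$
and $\Lambda(\bar m)$ is read as 0 if $\gamma=0$. As $\eta$ is arbitrary, the expansion holds with $D=\Lambda(\bar m)-\Lambda(m)$.

It remains to find the sign of $D$. The function $M$ is strictly decreasing. By (7), $m=\bar m$ if $\kappa=\bar\kappa$, and $m<\bar m$ if $\kappa<\bar\kappa<\infty$. Put $G(m)=2m-1/M(m)$. Multiply (6) by $a$, take expectations, add over the two groups, and use $\Gamma=0$. This gives $\nu+\bar\nu=\kappa+\bar\kappa$, or $\nu=\kappa$ if $\gamma=0$. By (7), this means
$$G(m)+G(\bar m)=0\quad(\gamma>0),\qquad G(m)=0\quad(\gamma=0).\tag{8}$$

Now regard $m$ as a variable with $\sigma$ fixed. Write $\alpha=\alpha_m$ and $R=\alpha^2/(1+\alpha^2)$, so that $\partial_m\alpha=-2R$. Differentiation and Gaussian integration by parts give
$$\Lambda'=MG',\qquad G'=2-2ER/M^2,\qquad MG=4\sigma^2ER-E\alpha^2.$$
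The Gaussian Poincaré inequality gives $\operatorname{Var}\alpha\le4\sigma^2ER^2$. At any point where $G\le0$, we therefore have
$$M^2\ge E\alpha^2\Big(1-\frac{ER^2}{ER}\Big)=\frac{E\{R/(1-R)\}\,E\{R(1-R)\}}{ER}>ER,$$
by the Cauchy–Schwarz inequality. Thus $G'>0$ wherever $G\le0$.

In particular, $G$ cannot pass from a positive value to a nonpositive one. For $\kappa<\bar\kappa$, (8) then forces $G(m)\le0$, and hence $G(r)>G(m)$ for all $r>m$. Integration by parts yields
$$\Lambda(r)-\Lambda(m)=M(r)\{G(r)-G(m)\}+\int_m^r\{G(u)-G(m)\}\,|M'(u)|\,du>0.$$
For $\gamma>0$, take $r=\bar m$.

For $\gamma=0$, let $r\to\infty$, and note that the integral increases with $r$. The ratio of $\alpha_r$ to its value at $g=0$ tends to 1 and lies between $e^{-\sigma|g|}$ and $e^{\sigma|g|}$. That value tends to zero, so $\Lambda(r)\to0$ by dominated convergence. In both cases $D>0$. □

### The two-sample statistic

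Let $A$ have size $k$, let $r\ge0$, and let $V$ be a matrix with $n$ rows. Consider the positive vectors $a$ satisfying
$$\langle a\rangle_A=\langle a\rangle_{A^c}=1,\qquad-\sum_i\log a_i\le r,\qquad\langle aV\rangle_A=\langle aV\rangle_{A^c}.$$
They form a compact convex set. Put $h_i=a_i/k$ on $A$ and $h_i=a_i/(n-k)$ on $A^c$. Let $\mathcal C(A,r,V)$ be the closed convex cone generated by these $h$. We omit $V$ when there is no such constraint.

Suppose that the nonconstant covariates consist of $V$ and a matrix $Z$. Change the signs of the rows of $Z$ in $A^c$. Then $T(A)\le r$ exactly when $\mathcal C(A,r,V)$ contains a nonzero $h$ with $Z^Th=0$.

**Lemma 3.** *Let $p\to\infty$ and $p/n\to\gamma$. Let $A$ be deterministic with $k/p\to\kappa<\infty$. Then $\limsup\delta(\mathcal C)/p<1$ in each of the following cases.*

*(i) $\mathcal C=\mathcal C(A,r)$ and $r/p\to\rho<\Psi(\kappa)$.*

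*(ii) $\mathcal C=\mathcal C(A,r)$, $\gamma=0$, $\kappa<2$ and $r\log(n/p)=o(n)$.*

*(iii) $\mathcal C=\mathcal C(A,r,\xi)$, $\gamma>0$ and $r/p\to\Psi(\kappa)<\infty$, where $\xi\in\mathbb R^n$ has $|\xi|^2=O(n)$ and $|\langle\xi\rangle_A-\langle\xi\rangle_{A^c}|$ stays away from zero.*

*Proof.* Suppose not. Since $\operatorname{Var}W\le1$, along a subsequence we have $W(\mathcal C)\ge(1-o(1))\sqrt p$ with probability tending to one. For each $n$, fix a realization of $\mathbf g$ for which this bound holds, and for which the finitely many laws of large numbers used below hold with vanishing errors. There is then an admissible $a$ with
$$\langle ga\rangle_A+\langle ga\rangle_{A^c}\ge(1-o(1))N_n,\qquad N_n^2=p|h|^2=\frac pk\langle a^2\rangle_A+\frac p{n-k}\langle a^2\rangle_{A^c}.\tag{9}$$
Note that $N_n^2\ge p/k$ stays away from zero.

First let $\gamma=0$. In both (i) and (ii), $r\log(n/p)=o(n)$. Each group's contribution to $-\sum\log a_i$ is nonnegative, so Pinsker's inequality gives
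$$\langle|a-1|\rangle_{A^c}\le\{2r/(n-k)\}^{1/2}.$$
Split $g_i$ according to whether $|g_i|\le B_n=2\sqrt{\log(n/p)}$. The bounded parts have average $o(1)$, and the squares of the other parts sum to $o(p)$. Hence
$$\langle ga\rangle_{A^c}\le o(1)+B_n\{2r/(n-k)\}^{1/2}+o(\sqrt p)|h|=o(N_n).$$
This term can therefore be dropped from (9). On the other hand,
$$\langle ga\rangle_A\le\Big\{p^{-1}\sum_{i\in A}(g_i)_+^2\Big\}^{1/2}N_n=(\sqrt{\kappa/2}+o(1))N_n.$$
Thus $\kappa\ge2$, which proves (ii).

In the remaining cases, the sample version of (5) shows that $N_n$ is bounded. In particular $\kappa,\bar\kappa>0$. Within each group, sort the observations by $g_i$, and regard $g$ and $a$ as step functions on $(0,1)$. When $\gamma=0$, do this only for $A$.

The step functions of $g$ converge in $L^2$ to the normal quantile function. Along a subsequence, those of $a$ converge weakly to a pair $(a^*,\bar a^*)$. By (9) and weak lower semicontinuity, this pair has $\Gamma\ge0$ and cost at most $\lim r/p$. In case (i), this contradicts Lemma 2(a).

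In case (iii), the limit must be the unique minimizer, and so $\Gamma=0$. Then (9) forces $N_n\to N$, so the weak convergence is strong. Since $a^*$ is Lipschitz, $\langle\{a-a^*(g)\}^2\rangle_A\to0$. Therefore
$$\langle a\xi\rangle_A=\langle a^*(g)\xi\rangle_A+o(1)=\langle\xi\rangle_A+o(1),$$
where the last step is one of our laws of large numbers, valid by Chebyshev's inequality. The same holds on $A^c$. This contradicts $\langle a\xi\rangle_A=\langle a\xi\rangle_{A^c}$. □

**Lemma 4.** *Suppose that Assumptions 1–2 hold and $p\to\infty$.*

*(a) Under Assumption 3, for each $\kappa$ and each $\rho<\Psi(\kappa)$, there is $\eta>0$ such that, with probability tending to one, $T\{A(\beta)\}>\rho p$ for all $\beta\in\mathcal S$ with $|k(\beta)/p-\kappa|\le\eta$.*

*(b) Under Assumption 3, let $\gamma=0$, $\epsilon>0$ and $r\log(n/p)=o(n)$. With probability tending to one, $T\{A(\beta)\}>r$ for all $\beta\in\mathcal S$ with $k(\beta)\le(2-\epsilon)p$.*

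*(c) If $nu/p\to\kappa$ and $\rho>\Psi(\kappa)$, then $T\{A(\beta(u))\}\le\rho p$ with probability tending to one.*

*(d) If $q=0$ and $\Psi(\kappa)<\infty$, then $T(A)/p\to\Psi(\kappa)$ in probability, uniformly over any family of $e^{o(p)}$ sets determined by the $y_i$ on which $|A|/p\to\kappa$ uniformly.*

*Proof.* (a), (b) Lemma 3 holds along every sequence and subsequence. For some $\eta,\epsilon'>0$ and all large $n$, the relevant cones therefore satisfy $\delta\le(1-\epsilon')p$ for all sets $A$ in the stated range of sizes.

Fix a support $S$ with $|S|\le s$, and condition on the $(y_i,v_i,z_{i,S})$. This determines all the sets $A(\beta)$ for which $c$ is supported in $S$. Replace the other $p-|S|$ Gaussian covariates by their standardized residuals given $z_S$. This leaves $T$ unchanged and produces a standard Gaussian matrix independent of the conditioning variables.

Dropping the constraints from $v$ and $z_S$ can only decrease $T$. By Fact A, each pair $(S,A)$ violates the claim with conditional probability at most $e^{-c_0p}$. There are $e^{O\{s\log(en/s)\}}=e^{o(p)}$ pairs, so a union bound applies.

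(c) The set $A=A(\beta(u))$ is independent of the covariates, and $k/p\to\kappa$ in probability. Choose a strictly feasible pair $(a,\bar a)$ in (2) with cost below $\rho$. Define
$$a_i=\bar a(g_i)/\langle\bar a(g)\rangle_{A^c}\quad(i\notin A),\qquad a_i=a(g_i)(1+\theta^Tw_i)\quad(i\in A),$$
where $\theta$ solves the linear equation $\langle a_iw_i\rangle_A=\langle a_iw_i\rangle_{A^c}$.

We have $\langle a(g)ww^T\rangle_A\to E(ww^T)$. Both $\langle a(g)w\rangle_A$ and $\langle a_iw_i\rangle_{A^c}$ tend to $Ew$. Hence $\theta\to0$ in probability, and $1+\theta^Tw_i\to1$ uniformly because $w$ is bounded.

Let $V$ be the matrix of the $v_i$. By the law of large numbers, the resulting $h$ lies in $\mathcal C(A,\rho p,V)$ with probability tending to one, and
$$\mathbf g^Th/(\sqrt p\,|h|)\to E\{g(a+\bar a)\}/N>1.$$
Thus, for some $\epsilon'>0$, this cone has $\delta\ge(1+\epsilon')p$ with probability tending to one. Apply Fact A conditionally on the $(y_i,v_i)$.

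(d) For $q=0$, $\delta\{\mathcal C(A,r)\}$ depends on $A$ only through its size. Lemma 3(i) and the construction in (c) give failure probabilities at most $e^{-c_0p}$ for each set. Apply a union bound conditionally on the $y_i$. □

### Proofs of the theorems

*Proof of Theorem 1.* With probability $1-O(1/n)$, the set $A(\beta)$ is constant on the ball in Assumption 4. Suppose that, for some $u$ in the range of that assumption, a set $\mathcal B\subset\mathcal S$ satisfies
$$\inf_{\mathcal B}\ell\ge\ell(\beta(u))+c_0p\tag{10}$$
with probability tending to one. Then its posterior probability under $\Pi_{\mathcal S}$ tends to zero. By (4), it is enough to prove the theorem with $k(\beta)/n$ in place of $U(\beta)$. We also use
$$nK(k/n,\tau)\ge n\tau\,\chi\{k/(n\tau)\},\qquad\chi(x)=x\log x-x+1.\tag{11}$$

(a) By Lemma 2, $J$ is lower semicontinuous and finite somewhere. If $\gamma=0$, it tends to infinity with $\kappa$. Hence $\mathcal K$ is nonempty and compact, and it lies in $(2,\infty)$ if $\gamma=0$.

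Let $\kappa\in\mathcal K$. For $\gamma>0$, we have $\Psi(\kappa)=\Psi(\bar\kappa)$ and
$$\mathcal I_t(\kappa)-\mathcal I_t(\bar\kappa)=(\kappa-\bar\kappa)\log(\bar t/t).$$
Since $t<\bar t$, it follows that $\kappa\le\bar\kappa$. Minimality and Lemma 2(c), applied on both sides, give $\mathcal I_t'(\kappa)=D$. If $\kappa=\bar\kappa$, then $D=0$ and $\kappa=t$, which is impossible. So $\kappa<\bar\kappa$ and $D>0$, which means $t<\kappa<1/(2\gamma)$.

Up to an additive constant, $J$ depends on $t$ only through $-\kappa\log(t/\bar t)$, or $-\kappa\log t$ if $\gamma=0$. Thus $t_1<t_2$ implies $\max\mathcal K_{t_1}\le\min\mathcal K_{t_2}$. The open intervals $(\min\mathcal K_t,\max\mathcal K_t)$ are disjoint, so only countably many are nonempty.

Finally, $nK(k/n,\tau)/p-\mathcal I_t(k/p)\to0$ uniformly for bounded $k/p$. For $\kappa^*\in\mathcal K$, Lemmas 1 and 4(c) give
$$\ell(\beta(\kappa^*p/n))\le p\{\min J+o_P(1)\}.$$
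By Lemma 4(a), each $\kappa\notin\mathcal K$ has a neighborhood such that (10) holds for the $\beta\in\mathcal S$ with $k(\beta)/p$ in that neighborhood. By (11), the same is true for all sufficiently large $k(\beta)/p$. A finite cover completes the proof.

(b) Let $\epsilon\in(0,1/2)$ and $\Delta_n=\log\{p/(n\tau)\}$, so that $\Delta_n\to\infty$ and $\Delta_n\le\log n$. At $u=(2+\epsilon)p/n$, Lemmas 2(b) and 4(c) give
$$\ell(\beta(u))\le(2+\epsilon+o_P(1))\,p\Delta_n.$$
If $k(\beta)\ge(2+2\epsilon)p$, then (11) gives $\ell(\beta)\ge(2+2\epsilon)p(\Delta_n-1)$. If $k(\beta)\le(2-\epsilon)p$, then Lemma 4(b) with $r=4p\log n$ gives $\ell(\beta)>4p\log n$. In both cases (10) holds.

(c) Fix $\kappa\ge18$. Append independent Gaussian covariates until there are $\lceil n\tau/\kappa\rceil$ of them, which can only increase $T$. Lemmas 2(b) and 4(c) give $T\{A(\beta(\tau))\}\le10\lceil n\tau/\kappa\rceil$ with probability tending to one. Since $\kappa$ is arbitrary and the binomial term is $O_P(1)$, we get $\ell(\beta(\tau))=o_P(n\tau)$. By (11), $\ell(\beta)\ge c_0n\tau$ whenever $|k(\beta)/(n\tau)-1|\ge\epsilon$. Again (10) holds. □

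*Proof of Theorem 2.* If $\tau=1/2$, then $J$ is symmetric about $t=1/(2\gamma)$. By Lemma 2(c), no point below $t$ is a minimizer, so $\mathcal K=\{t\}$. The concentration argument for Theorem 1(a) applies unchanged, with $u=1/2$. For $\tau<1/2$, the location of $\mathcal K$ is given by Theorem 1(a).

With probability tending to one, $n^{-1}\sum_i(x_i^Td)^2\le C\|d\|^2$ for all $d$. For a support $S$ and a set $A$, define the imbalance
$$\Delta(S,A)=\max\big|\langle x^Td\rangle_A-\langle x^Td\rangle_{A^c}\big|,$$
where the maximum is over $\|d\|=1$ supported on $(w,z_S)$.

Fix $\eta>0$. If $\Delta(S,A)\ge\eta$, put $\xi_i=x_i^Td$ for a maximizing $d$. This vector is determined by the conditioning variables in the proof of Lemma 4(a). Repeat that proof with Lemma 3(iii), for those pairs whose $\xi$ satisfies $|\xi|^2\le Cn$. For each $\kappa\in\mathcal K$ we obtain $\eta'>0$ such that, with probability tending to one,
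$$T(A)>\{\Psi(\kappa)+\eta'\}p$$
for all such pairs with $|k/p-\kappa|\le\eta'$. Cover $\mathcal K$ by finitely many small neighborhoods and use (10). The posterior then concentrates on vectors $\beta$, with support $S$, for which
$$\Delta\{S,A(\beta)\}<\eta\quad\text{and}\quad|k(\beta)/n-u|<\eta\ \text{ for some }u\in\gamma\mathcal K.$$

For such a $\beta\ne\beta(u)$, let $d=(\beta-\beta(u))/\|\beta-\beta(u)\|$. Then
$$\big|P_n[\{I(y<x^T\beta)-u\}\,x^Td]\big|\le C\eta.$$
We may replace $P_n$ by $P$ at a cost $o_P(1)$, uniformly over sparse $\beta$ and sparse unit $d$. To see this, truncate $x^Td$ at $\pm B$, which costs at most $C/B$ by the second-moment bound. Write the truncated function as an integral of halfspace indicators. Then apply Fact B to intersections of two sparse halfspaces, for which $\log\mathcal N(2n)=o(n)$.

The function
$$r\mapsto E\big[\{I(y<x^T\beta(u)+r\,x^Td)-u\}\,x^Td\big]$$
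is zero at $r=0$ and strictly increasing. It depends on $d$ only through its $w$ block and the $\Sigma$-norm of its $z$ block, and it is continuous in these quantities and in $u$. By compactness, its value at $r=\epsilon$ is bounded below by a positive constant. Choosing $\eta$ small gives $\|\beta-\beta(u)\|<\epsilon$. □

*Proof of Theorem 3.* If $t>2$, then $\Psi(t)<\infty$ by Lemma 2(b), since $\bar t>t$. Choose $\kappa^*\in\mathcal K$, and put $R=\kappa^*/t>1$ and $\Delta=J(t)-J(\kappa^*)>0$. By Lemma 2(c), there is $\eta\in(0,1)$ with
$$J((1-\eta)t)\le J(t)+\Delta/2.$$

Let $F_2=\varphi\circ F_1$, where $\varphi$ is an increasing piecewise linear bijection of $[0,1]$ with
$$\varphi(\tau)=(1-\eta)\tau,\qquad\varphi(R\tau)=\tau.$$
If $\tau_\infty>0$, impose these conditions at $\tau=\tau_\infty$. If $\tau_\infty=0$, impose them along a subsequence whose levels satisfy $R\tau_{(1)}<1/2$ and $R\tau_{(j+1)}\le(1-\eta)\tau_{(j)}/2$, and work along that subsequence. In either case, the slopes of $\varphi$ are bounded away from zero and infinity.

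Suppose that one sequence of priors succeeds under both laws. Then there is $\epsilon_n\to0$ such that the posterior under $F_j$ concentrates on $\mathcal B_j$, the event in the theorem for $F_j$ with $\epsilon=\epsilon_n$. The sets $\mathcal B_1,\mathcal B_2$ are eventually disjoint and have positive prior mass. Uniformly on each set, $k(\beta)/p$ has the following limit in probability.

| | $\beta\in\mathcal B_1$ | $\beta\in\mathcal B_2$ |
|---|---|---|
| under $F_1$ | $t$ | $\kappa^*$ |
| under $F_2$ | $(1-\eta)t$ | $t$ |

The sets $A(\beta)$ belong to a family of $e^{o(p)}$ sets determined by the $y_i$. When $c=0$, there are at most $n+1$ of them. For the second version of the theorem, let $\beta_j$ be the center of $\mathcal B_j$. Then, with probability tending to one and uniformly on $\mathcal B_j$,
$$|A(\beta)\,\triangle\,A(\beta_j)|\le\#\{i:|y_i-x_i^T\beta_j|\le\sqrt{\epsilon_n}\}+Cn\epsilon_n=o_P(n).$$
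A Hamming ball of radius $o(n)$ contains $e^{o(n)}$ sets, and this is $e^{o(p)}$ because $\gamma>0$. The same bound gives the limits in the table for this version.

By Lemmas 1 and 4(d), $\ell/p$ converges uniformly to $J$ evaluated at the tabulated limits. Let $O_n=\Pi(\mathcal B_2)/\Pi(\mathcal B_1)$. The posterior odds of $\mathcal B_2$ against $\mathcal B_1$ are $O_ne^{p\{\Delta+o_P(1)\}}$ under $F_1$, and at most $O_ne^{p\{\Delta/2+o_P(1)\}}$ under $F_2$. The former must tend to zero and the latter to infinity, which is impossible. □

*Proof of Theorem 4.* By linear invariance, take $\Sigma=I$ in the constraints. Let $\ell(\zeta)$ be the negative log EL ratio for (3). When it is finite, $\mu_1<\mu_2$, and these two values split the residuals into groups $G_0,G_1,G_2$. Put
$$(\varpi_0,\varpi_1,\varpi_2)=(\tau,\tfrac12-\tau,\tfrac12),\qquad d(W)=W-1-\log W.$$
With $W_i=n\pi_i$, $\ell(\zeta)$ is the minimum of $\sum_id(W_i)$ subject to
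$$\sum_{G_j}W_i=n\varpi_j\quad(j=0,1,2),\qquad\sum_iW_i\psi_i\tilde x_i=0.$$
The score $\psi_i$ is bounded and is constant on each group. On $G_1$ and $G_2$ it stays away from zero. Choose $L_n$ with $L_n/p\to\infty$ and $pL_n=o(n)$.

With probability tending to one, $\max_i|\tilde x_i|^2\le Cp$, and
$$\sum_{i\in B}(\theta+\lambda^T\tilde x_i)^2\ge c_0n(\theta^2+|\lambda|^2)\quad\text{for all }\theta,\lambda\text{ and all }|B|\ge n/4.\tag{12}$$
For (12), compactness gives $\epsilon_0>0$ such that $P(|\theta+\lambda^T\tilde x|\le\epsilon_0)\le1/16$ for all unit vectors $(\theta,\lambda)$. These slabs have VC dimension $O(p)=o(n)$. By Fact B, each contains at most $n/8$ observations.

*Step 1: repairing approximate weights.* Suppose that $|G_1|,|G_2|\ge n/3$. Let positive weights $W$ have cost at most $2L_n$ and meet the $G_0$ constraint. Suppose that they miss the other constraints by a vector $r$ with $|r|^2=O(nL_n)$. We claim that
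$$\ell(\zeta)\le\sum_id(W_i)+C\{|r|\sqrt{L_n/n}+|r|^2/n\}.\tag{13}$$
Let $B=\{i\notin G_0:W_i\in[1/2,2]\}$, which omits only $O(L_n)$ points of $G_1\cup G_2$. Put
$$Q_i=\big(I(i\in G_1),\,I(i\in G_2),\,\psi_i\tilde x_i^T\big)^T.$$
By (12), $\sum_BQ_iQ_i^T\succeq c_0nI$. For $i\in B$, add to $W_i$ the correction
$$\Delta_i=-Q_i^T\Big(\sum_BQ_jQ_j^T\Big)^{-1}r.$$
This restores the constraints. Moreover,
$$\sum_i\Delta_i^2\le C|r|^2/n,\qquad\max_i|\Delta_i|\le C\sqrt p\,|r|/n\to0.$$
Since $\sum_Bd'(W_i)^2\le CL_n$, Taylor's theorem gives (13).

*Step 2: the truth.* At the true $\zeta$, take $W_i=n\tau/|G_0|$ on $G_0$ and $W_i=1$ elsewhere. The cost is $O_P(1)$. The $\psi_i$ are centered and independent of the $\tilde x_i$, so $|r|^2=O_P(np)$. By (13), $\ell=o_P(L_n)$ at the truth. With probability tending to one, the groups are constant on the ball in (i). Hence $\{\ell>L_n\}$ has vanishing posterior probability.

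*Step 3: moving the extreme intercept.* Let $\ell(\zeta)\le L_n$ and $|U_1(\zeta)/\tau-1|>\epsilon$. Let $\zeta^\circ$ differ from $\zeta$ only in $\mu_1$, with $|U_1(\zeta^\circ)/\tau-1|\le\eta$. Write $k=|G_0|$ and $k^\circ=|G_0^\circ|$. Since $s\log n=o(n\tau)$, Fact B gives, uniformly and with probability tending to one,
$$|k/(n\tau)-1|\ge\epsilon/2,\qquad|k^\circ/(n\tau)-1|\le2\eta.$$

Let $W$ be optimal for $\zeta$. By Jensen's inequality, the cost on $G_j$ is at least $n\varpi_j\chi\{|G_j|/(n\varpi_j)\}$. Thus $|G_1|/n$ and $|G_2|/n$ tend to $1/2$, and the same holds at $\zeta^\circ$. With $\mathcal E=G_0\cup G_0^\circ$, we also get
$$D_{\mathcal E}:=\sum_{\mathcal E}d(W_i)\ge n\tau\,\chi\{k/(n\tau)\}\ge c_1(k+n\tau),$$
where $c_1>0$ depends only on $\epsilon$.

Define $W_i^\circ=n\tau/k^\circ$ on $G_0^\circ$, $W_i^\circ=1$ on $\mathcal E\setminus G_0^\circ$, and $W_i^\circ=W_i$ elsewhere. The cost of $W^\circ$ is at most
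$$\ell(\zeta)-D_{\mathcal E}+C\eta^2n\tau.$$
Only the terms in $\mathcal E$ have changed in the constraints. Since $W\le2d(W)+2$ and $|\mathcal E|\le CD_{\mathcal E}$, the constraints at $\zeta^\circ$ are missed by $|r|\le C\sqrt p\,D_{\mathcal E}$. As $D_{\mathcal E}\le L_n$, Step 1 applies. The repair costs at most
$$CD_{\mathcal E}\{\sqrt{pL_n/n}+pL_n/n\}=o(D_{\mathcal E}).$$
For $\eta$ small in terms of $\epsilon$, we conclude that
$$\ell(\zeta^\circ)\le\ell(\zeta)-c_1n\tau/4.$$

Integrate over $\mu_1$ conditionally on $(\mu_2,\tilde\beta)$ and use (ii). The posterior probability of $\{\ell\le L_n,\ |U_1/\tau-1|>\epsilon\}$ is at most $\exp\{-c_1n\tau/4+o(n\tau)\}$, which tends to zero. Together with Step 2, this proves the theorem. □
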